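# The Value of Active Exploration in Online Auctions at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated auctions in which ads with unknown click-through rates meet random competition and payoffs are discounted by a factor $\delta$. For fixed $\delta$, Hummel and McAfee (2016) showed that an ad with $k$ impressions should receive an exploration bonus of order $k^{-2}$, and that this raises efficiency by an amount of order $k^{-4}$. We determine both quantities when $\delta$ may vary with $k$. The earlier bonus is asymptotically correct exactly when $(1-\delta)k\to\infty$, and on longer horizons both quantities rise to order $1/k$. For several correlated ads in the same auction, we expand the optimal bonus to every order. Finally, we compute the largest value of exploration over all discount factors, bound it in finite samples with a sharp constant, and find the threshold on the distribution of competing bids at which it becomes infinite.

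**Keywords:** Auctions, Bandits with covariates, Explore/exploit, Online advertising

## 1. Introduction

An auctioneer who sells advertising by the click must estimate the click-through rate of each ad. Showing a new ad improves this estimate, so it can pay to add a bonus to the ad's expected value per impression (its eCPM). But the strength of the competition changes from one auction to the next, and a new ad will sometimes win without help. It is natural to ask how large the bonus should be, and how much is lost by the greedy strategy that omits it.

Hummel and McAfee (2016) answered both questions for a fixed discount factor $\delta$ as the number of impressions $k$ grows. Their bonus is proportional to $1/((1-\delta)k^2)$, and their gain over the greedy strategy is proportional to $1/((1-\delta)^3k^4)$. A period is a single auction, however, so $\delta$ is very close to one and both expressions can be large. Their theorems do not cover an auctioneer whose horizon $1/(1-\delta)$ is comparable to $k$ or longer.

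This paper covers these cases. For one uncertain ad, we give an asymptotic formula for the optimal bonus that holds with no restriction on $\delta$. We also give the corresponding formula for the gain from exploration. The latter holds for all horizons that are subexponential in $k$, and for all horizons when beliefs are beta distributions and weak competition is not too rare.

We then allow several uncertain ads with correlated click-through rates to compete in the same auction. For each $N$ we construct a bidding rule, without solving the dynamic program, whose total loss relative to the optimal strategy is $O(k^{-2N-1})$. This holds uniformly over subexponential horizons, and over all horizons under a global regularity condition. For fixed $\delta$ the loss is $O(k^{-2N-4})$, where the earlier guarantee was $o(k^{-4})$ for one ad.

Lastly, we ask whether exploration has little value however patient the auctioneer is. If the distribution of competing bids has elasticity at most $\gamma$ and the ad has about $\alpha$ clicks, the entire gain is at most about $\gamma^3/(8\alpha)$ times the value of one click. If competing bids are lognormal, as in the simulations of Hummel and McAfee, the gain is unbounded as $\delta\to1$. We locate the threshold between bounded and unbounded gains.

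The work nearest to ours is Hummel and McAfee (2016), whose Theorems 7, 11 and 18–20 we extend. The dynamic program and the form of the optimal bid are theirs, and the observation that learning adds to the value of showing an ad is due to Li et al. (2010).

In statistics, the model with one ad is known as a one-armed bandit with a covariate. Woodroofe (1979) and Sarkar (1991) proved that the greedy rule is asymptotically optimal as $\delta\to1$ for a fixed prior, under conditions that force it to keep sampling the unknown arm. Goldenshluger and Zeevi (2009) obtained minimax rates. For contextual bandits, Kannan et al. (2018) and Bastani et al. (2021) bound the regret of greedy algorithms. Raghavan et al. (2023) compare them with arbitrary algorithms up to polylogarithmic factors, and Singhvi et al. (2026) prove first-order Bayes optimality in a high-dimensional Gaussian model. These results concern the rate or leading term of the regret against an informed oracle. We determine the difference between the greedy and optimal payoffs, which is typically of lower order and which, to our knowledge, they leave undetermined.

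Several ideas come from elsewhere. The quantity $(1-\delta)k$ also governs approximations to the Gittins index (Chang and Lai, 1987; Brezzi and Lai, 2002), although the bonus there is on the scale $k^{-1/2}$. Expanding a value function about a deterministic limit is in the tradition of Fleming (1971), and our bookkeeping of error terms imitates the construction of a parametrix.

## 2. The Model

There are $n$ ads with unknown click-through rates $x=(x_1,\dots,x_n)\in[0,1]^n$ and one advertising slot per period. In each period the auctioneer observes, for every ad $i$, a value per click $v_i\ge0$ and an opportunity cost $y_i$. Ordinarily $y_i$ is the highest competing eCPM, and $y_i=\infty$ means that ad $i$ is ineligible. The vector $(v,y)$ has a known distribution and is drawn afresh in each period, independently of everything else. We assume that $v_i$ and the negative part of $y_i$ have finite means.

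Showing ad $i$ yields the net payoff $v_ix_i-y_i$ and reveals whether the ad is clicked. Showing the competitor yields zero. The auctioneer maximizes the expected sum of payoffs discounted by $\delta\in(0,1)$.

Beliefs about $x$ have a density proportional to
$$\rho(x)\prod_i x_i^{\alpha_i-1}(1-x_i)^{\beta_i-1},$$
where $\rho$ is a fixed positive smooth function on $[0,1]^n$. Here and below, smooth means $C^\infty$. Constant $\rho$ gives independent beta priors, and other choices allow correlation. A click on ad $i$ adds one to $\alpha_i$, and an impression without a click adds one to $\beta_i$.

The state is $s=(\alpha,\beta)$. We write $E_s$ for expectation under these beliefs, $\bar x=E_sx$, and $k_i=\alpha_i+\beta_i$, which is the number of impressions of ad $i$ up to a constant. We also put
$$r=1-\delta,\qquad \kappa=\min_i k_i,\qquad L=\frac{\kappa}{1+r\kappa}.$$
Thus $L$ is within a factor of two of $\min(\kappa,1/r)$. Distances are measured in the maximum norm.

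In the *baseline model*, $n=1$, $v=1$, and $y\ge0$ has distribution function $F$. This is the baseline model of Hummel and McAfee, with the above class of priors in place of their assumption on the posterior variance. In this model we write $G(z)=\int_0^zF(y)\,dy$.

## 3. Dynamic Programming Problem

A *bonus rule* assigns a vector $b\in\mathbb R^n$ to each state. It shows the ad with the largest score $v_i\bar x_i+b_i-y_i$ if that score is nonnegative, breaking ties by index. The greedy strategy is $b=0$. Let $p_i(\bar x,b)$ be the probability that ad $i$ is shown, and define
$$H(x,b)=E\max\{0,\ \max_i(v_ix_i+b_i-y_i)\}.$$
This function is convex and 1-Lipschitz in $b$, with subgradient $p(x,b)$. In the baseline model, $H(x,b)=G(x+b)$.

For a function $U$ of the state, let $D_iU$ be the expected change in $U$ from one more impression of ad $i$, and let $D=(D_1,\dots,D_n)$.

**Lemma 1** *The optimal payoff $W$ is the unique bounded solution of $rW=H(\bar x,\delta DW)$, and the bonus $b^*=\delta DW$ is optimal. The loss $\Lambda^b$ of a bounded bonus rule $b$, relative to the optimal strategy, satisfies*
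$$r\Lambda^b=\ell^b+\delta\,p(\bar x,b)\cdot D\Lambda^b,\tag{1}$$
*where $\ell^b=H(\bar x,b^*)-H(\bar x,b)-p(\bar x,b)\cdot(b^*-b)\ge0$.*

Proofs are collected in the appendix. Equation (1) is a form of the usual performance difference identity (Kakade and Langford, 2002). We call $b^*$ the *value of learning* and $\Lambda^0$ the *value of active exploration*.

With one ad, the optimal bid $z^*=\bar x+b^*$ has an elementary upper bound that does not involve $\delta$.

**Lemma 2** *In the baseline model, $G(\bar x)\le rW\le E_sG(x)$. If $G(\bar x)>0$, define $z^\infty$ by $G(z^\infty)=E_sG(x)$. Then $\bar x\le z^*\le z^\infty$, and $z^*\to z^\infty$ as $\delta\to1$.*

A bonus proportional to $1/(1-\delta)$ must therefore be too large for a sufficiently patient auctioneer. The next section finds the correction.

## 4. Value of Learning for Large Numbers of Impressions

Define
$$\Phi(u)=\int_0^\infty\frac{e^{-ut}}{(1+t)^2}\,dt,\qquad\text{so that}\qquad\frac1{u+2}\le\Phi(u)\le\frac1{u+1}.\tag{2}$$
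The lower bound uses $1+t\le e^t$. The upper bound holds because $u+1$ times the integrand is at most the derivative of $-e^{-ut}/(1+t)$.

**Theorem 3** *In the baseline model, suppose $F$ has a continuous positive density $f$ near $x^\circ\in(0,1)$. Take any sequence of states with $k\to\infty$ and $\bar x\to x^\circ$, and any sequence of discount factors. Then $b^*/\hat b\to1$, where*
$$\hat b=\frac{\bar x(1-\bar x)f(\bar x)}{2F(\bar x)\,k}\,\Phi(u),\qquad u=\frac{(1-\delta)k}{\delta F(\bar x)}.$$

To see where the formula comes from, put $c=\frac12\bar x(1-\bar x)f(\bar x)$. Uncertainty costs about $c/k$ per period, so an extra impression saves about $c/k^2$ per period. But the ad keeps winning at rate $F(\bar x)$, and the saving shrinks as these impressions arrive. Accordingly,
$$\hat b=\delta c\int_0^\infty\frac{e^{-rt}}{(k+\delta F(\bar x)t)^2}\,dt.\tag{3}$$

Theorems 3 and 7 of Hummel and McAfee give the bonus $\delta c/(rk(k+1))$, which ignores this shrinkage. The ratio of the optimal bonus to theirs is asymptotic to $u\Phi(u)$. By (2), this tends to one if and only if $(1-\delta)k\to\infty$. The correction matters at realistic parameters. At the start of their first simulation, $k=1010$, $\delta=0.9995$ and $F(\bar x)\approx0.33$, so $u\Phi(u)$ lies between $0.43$ and $0.61$.

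## 5. Multiple Ads with Correlated Values

We now return to the general model. Call a compact set $K\subset[0,1]^n$ *regular* if $H$ is smooth near $K\times\{0\}$ and the greedy winning probabilities $q_i(x)=\partial_{b_i}H(x,0)$ are all positive on $K$.

For example, every compact subset of $(0,1)^n$ is regular if the values per click and a common competing bid are independent lognormal variables. The same is true if one randomly chosen ad is eligible in each period and faces a bid with a smooth positive density, as in Section 7 of Hummel and McAfee. The whole cube is regular if $v$ is constant and $y$ is a nondegenerate normal vector.

Put $c_i(x)=\frac12x_i(1-x_i)\,\partial_{x_i}^2H(x,0)$ and
$$\hat b_i(x,k)=\frac{c_i(x)}{q_i(x)k_i}\,\Phi\!\left(\frac{(1-\delta)k_i}{\delta q_i(x)}\right).$$

**Theorem 4** *Let $K$ be regular and $N\ge1$, and let $b^{(N)}$ be the bonus constructed by the finite recursion (10) in the appendix. There are constants $C$ and $\kappa_0$ such that, for every $\delta\in(0,1)$ and every state with $\bar x\in K$ and $\kappa\ge\kappa_0$,*
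$$|b^*-\hat b(\bar x,k)|\le C\left(\frac{\delta L}{\kappa^3}+\varepsilon\right),\qquad |b^*-b^{(N)}|\le C\left(\frac{\delta L}{\kappa^{N+2}}+\varepsilon\right).$$
*Here $\varepsilon=0$ if $K=[0,1]^n$, and $\varepsilon=r^{-2}e^{-\kappa/C}$ otherwise.*

The term $\varepsilon$ is smaller than every power of $1/\kappa$ whenever $\log(1/r)=o(\kappa)$. If $c_i>0$ and $k_i$ is of order $\kappa$, then $\hat b_i$ is of order $\delta L/\kappa^2$. Apart from $\varepsilon$, the relative errors of $\hat b_i$ and $b_i^{(N)}$ are then $O(1/\kappa)$ and $O(1/\kappa^N)$. Correlation between the ads enters the leading term only through $\bar x$.

## 6. Performance Guarantees

We next determine what exploration is worth. When $\hat b$ or $b^{(N)}$ is used as a bidding rule, we apply it while $\bar x$ lies in a small fixed neighborhood of $x^\circ$ or $K$, and use no bonus elsewhere. Define
$$\Psi(u)=\int_0^\infty\frac{e^{-ut}\,\Phi(u(1+t))^2}{(1+t)^2}\,dt.$$
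We say that $F$ has *elasticity at most $\gamma$*, where $\gamma>0$, if $F(x)/x^\gamma$ is positive and nonincreasing on $(0,1]$.

**Theorem 5** *In the setting of Theorem 3, suppose $\log(1/r)=o(k)$. Then*
$$\Lambda^0\sim\frac{\bar x^2(1-\bar x)^2f(\bar x)^3}{8\,\delta F(\bar x)^3\,k}\,\Psi(u),\tag{4}$$
*and $\Lambda^{\hat b}=o(\Lambda^0)$. If $\rho$ is constant and $F$ has bounded elasticity, then (4) holds with no restriction on the discount factors.*

As $u\to\infty$ we have $\Psi(u)\sim u^{-3}$, and (4) becomes the expression of order $k^{-4}$ in Theorem 18 of Hummel and McAfee. As $u\to0$ we have $\Psi(u)\to1$, and the gain levels off at order $1/k$.

Under the hypotheses of Section 5 we obtain rates as well. Let $M(x)$ be the Hessian of $H(x,\cdot)$ at zero, and put
$$\hat\Lambda(x,k)=\frac12\int_0^\infty e^{-rt}\,\hat b\big(x,k+\delta q(x)t\big)^\top M(x)\,\hat b\big(x,k+\delta q(x)t\big)\,dt.$$

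**Theorem 6** *In the setting of Theorem 4, the constants can be chosen so that*
$$|\Lambda^0-\hat\Lambda(\bar x,k)|\le C\left(\frac{\delta^2L^3}{\kappa^5}+\varepsilon\right),$$
$$\Lambda^{\hat b}\le C\left(\frac{\delta^2L^3}{\kappa^6}+\varepsilon\right),\qquad \Lambda^{b^{(N)}}\le C\left(\frac{\delta^2L^3}{\kappa^{2N+4}}+\varepsilon\right).$$

If $M$ is positive definite and all $c_i>0$, then $\hat\Lambda$ is of order $\delta^2L^3/\kappa^4$. Apart from $\varepsilon$, the rule $b^{(N)}$ then captures all but a fraction $O(\kappa^{-2N})$ of the value of exploration.

The remaining results hold for any number of impressions. In the baseline model, let $s_j$ be the state after $j$ further impressions, and define
$$\psi(s)=\frac1{F(\bar x)}\int_{\bar x}^{z^\infty}\big(F(y)-F(\bar x)\big)\,dy.$$

**Theorem 7** *In the baseline model, if $F>0$ on $(0,1]$, then*
$$\sup_\delta\Lambda^0=\lim_{\delta\to1}\Lambda^0=\sum_{j\ge0}E\,\psi(s_j).$$
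*If beliefs are $\mathrm{Beta}(\alpha,\beta)$ and $F$ has elasticity at most $\gamma$, then for all $\alpha,\beta>0$ and all $\delta$,*
$$\Lambda^0\le\frac{\gamma^3(\alpha+1)}{8\alpha^2}\exp\left(\frac{\gamma(\gamma+1)}{2\alpha}\right).$$

The finite-sample bound in Theorem 20 of Hummel and McAfee grows like $(1-\delta)^{-3}$, whereas this bound is free of $\delta$. If $F$ is concave and $\alpha=10$, we may take $\gamma=1$, and all future exploration is worth less than $0.016$ clicks. The constant $1/8$ cannot be reduced. For $F(x)=x^\gamma$ and $u\to0$, Theorem 5 gives $\Lambda^0\sim\gamma^3(1-\bar x)^2/(8\alpha)$, and $x^\circ$ can be arbitrarily small.

When the elasticity is unbounded, a run of impressions without a click can nearly shut an ad out of the auction. The next result says when this matters.

**Theorem 8** *In the baseline model, let beliefs be $\mathrm{Beta}(\alpha,\beta)$, and let $F$ be positive and continuously differentiable on $(0,1]$. Put*
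$$Q(x)=\frac{xf(x)}{F(x)}\cdot\frac{\log\log(1/x)}{\log(1/x)}.$$
*If $\limsup_{x\to0}Q(x)<\alpha$, then $\sup_\delta\Lambda^0<\infty$. If $\liminf_{x\to0}Q(x)>\alpha$, then $\Lambda^0\to\infty$ as $\delta\to1$.*

For a lognormal distribution with log-variance $\sigma^2$, we have $xf(x)/F(x)\sim\sigma^{-2}\log(1/x)$, so $Q(x)\to\infty$. The value of exploration is then unbounded in $\delta$ at every state, while $\hat\Lambda$ stays bounded. Hence some restriction on $\delta$ or $F$ is necessary in Theorem 5, and $\varepsilon$ cannot be deleted from the first bound of Theorem 6.

## 7. Conclusion

The value of learning about an ad depends on the number of impressions it has received relative to the discounted number it will win without help. When this ratio is large, the formulas of Hummel and McAfee apply. When it is small, the bonus is of order $1/k$, and so is the gain from exploration provided that weak competition is common enough.

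Our results for several ads require smoothness and a positive greedy winning probability for every ad. They do not cover ads with fixed values per click that always compete together against a common bid, since the greedy strategy then does not show the runner-up. Theorem 8 also leaves the critical case undecided.

## Appendix A. Proofs of Theorems

Constants $C$ and $\kappa_0$ may increase from line to line. They never depend on $\delta$.

**Proof of Lemma 1:** The Bellman operator is
$$U\mapsto E\max\{\delta U,\ \max_i(v_i\bar x_i-y_i+\delta U+\delta D_iU)\}=\delta U+H(\bar x,\delta DU).$$
It is a monotone contraction on bounded functions, so the first two claims follow by standard discounted dynamic programming. The payoff $W^b$ of a rule $b$ satisfies $rW^b=H(\bar x,b)-p\cdot b+\delta p\cdot DW^b$, where $p=p(\bar x,b)$. Subtracting this from $rW=H(\bar x,b^*)$ gives (1). ∎

Iterating the operator also gives the *comparison principle*. If $U$ is bounded and $rU\ge H(\bar x,\delta DU)$ at all states with $\kappa\ge\kappa_0$, then $U\ge W$ at those states. The same holds with both inequalities reversed, and for linear equations of the form (1).

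**Proof of Lemma 2:** Bidding the current $\bar x$ forever earns $G(\bar x)$ per period, and knowing $x$ would earn $E_sG(x)$. Thus $G(\bar x)\le rW=G(z^*)\le E_sG(x)$. The bounds on $z^*$ follow because $G$ is strictly increasing where it is positive.

Now bid the current $\bar x$ until $j$ impressions have been won, which takes finite time almost surely, and bid the resulting posterior mean $\bar x_j$ thereafter. This gives $\liminf_{\delta\to1}rW\ge EG(\bar x_j)$. The right side tends to $E_sG(x)$ as $j\to\infty$. ∎

Before proving Theorem 3, we record some estimates for posterior expectations. Let $S^{a,d}$ be the class of smooth functions $\phi(x,k)$, possibly depending on $\delta$, that are defined on $[0,1]^n\times[\kappa_0,\infty)^n$ for some $\kappa_0$ and satisfy
$$|\partial_x^\mu\partial_k^\nu\phi|\le C_{\mu\nu}\,L^a\kappa^{-d-|\nu|}$$
for all multi-indices $\mu,\nu$, where $|\nu|$ is the total order. Write $S^d=S^{0,d}$ and $\Delta_i\phi(x,k)=\phi(x,k+e_i)-\phi(x,k)$. We use the following rules.

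- Indices add under multiplication, and $S^{a+1,d+1}\subset S^{a,d}$.
- A smooth function of elements of $S^0$, with values in a compact subset of its domain, is in $S^0$.
- Each of $\Delta_i$ and $\partial_{k_i}$ raises $d$ by one, and their difference raises $d$ by two.

Put $m_i=\alpha_i/k_i$ and $B\phi(s)=E_s\phi(x,k)$. An impression of ad $i$ changes $k$ to $k+e_i$ whatever its outcome, so the tower property gives
$$D_iB\phi=B\Delta_i\phi.\tag{5}$$

**Lemma 9** *Fix $N\ge1$. There is a linear operator $\tilde B$ such that $\tilde B-I$ maps $S^d$ into $S^{d+1}$ and, for $\phi\in S^0$, we have $B\phi=\tilde B\phi(m,k)+O(\kappa^{-N-2})$ and*
$$\tilde B\phi-\phi-\sum_i\frac{x_i(1-x_i)}{k_i}\Big(\tfrac12\partial_{x_i}^2\phi+\partial_{x_i}\!\log\rho\;\partial_{x_i}\phi\Big)\in S^2.\tag{6}$$
*Moreover, for $\kappa\ge\kappa_0$:*

*(a) $\mathrm{Var}_s(x_i)=\bar x_i(1-\bar x_i)/k_i+O(\kappa^{-2})$;*

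*(b) $P_s(|x-\bar x|>\eta)\le Ce^{-\kappa\eta^2}$ for all $\eta>0$;*

*(c) $B\phi=\phi(\bar x,k)+O(L^a\kappa^{-d-1})$ for $\phi\in S^{a,d}$.*

**Proof** Let $\omega_j(m,k)$ be the $j$th central moment of $\mathrm{Beta}(km,k(1-m))$. Integration by parts gives $E[x(1-x)g'(x)]=kE[(x-m)g(x)]$. Taking $g=(x-m)^j$ yields
$$\omega_{j+1}=\frac{j}{k+j}\big((1-2m)\omega_j+m(1-m)\omega_{j-1}\big).$$
Since $\omega_0=1$ and $\omega_1=0$, induction gives $\omega_j\in S^{\lceil j/2\rceil}$. Define
$$A\phi(x,k)=\sum_{|\mu|<2N+4}\frac{\partial_x^\mu\phi(x,k)}{\mu!}\prod_i\omega_{\mu_i}(x_i,k_i),\qquad \tilde B\phi=\frac{A(\rho\phi)}{A\rho}.$$
The operator $A-I$ raises $d$ by one, and $A\rho$ is bounded away from zero for large $\kappa$. Hence $\tilde B-I$ also raises $d$ by one.

Let $\phi\in S^0$. By Taylor's theorem, $A\phi(m,k)$ is within $O(\kappa^{-N-2})$ of the expectation of $\phi$ under the product of beta distributions. Applying this to $\rho\phi$ and $\rho$ gives the approximation of $B\phi$. Also $A\phi=\phi+\sum_i x_i(1-x_i)\partial_{x_i}^2\phi/(2k_i)$ modulo $S^2$, which gives (6).

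Taking $\phi=x_i$ and $\phi=x_i^2$ gives $\bar x=m+O(1/\kappa)$ and (a). By Theorem 1 of Marchal and Arbel (2017), a beta variable with parameter sum $k$ is sub-Gaussian with variance proxy $1/(4(k+1))$. Since $\rho$ is bounded above and below, $P_s(|x-m|>\eta)\le Ce^{-2\kappa\eta^2}$, and (b) follows. For (c), expand about $\bar x$ and use $E_s|x-\bar x|^2=O(1/\kappa)$. ∎

The next lemma concerns a sequence as in Theorem 3. Denote the initial state by $s_0$, its mean by $\bar x_0$ and its count by $k$, and put $q=F(\bar x_0)$. Choose $\eta\to0$ with $k\eta^2\to\infty$. Call a state reachable from $s_0$ *close* if its mean is within $\eta$ of $\bar x_0$.

**Lemma 10** *Let $\theta\in\{0,1\}$, and let $w$ be positive and decreasing with $t^4w(t)$ nondecreasing, where $w$ may vary along the sequence. Suppose $0\le U\le\bar U$ at all reachable states. Suppose also that, uniformly over close states $s_j$,*
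$$rU=(\theta+o(1))\,w(k+j)+\delta p\,DU,\qquad p=(1+o(1))q,\qquad p\le1.$$
*Then*
$$U(s_0)=(\theta+o(1))\int_0^\infty e^{-rt}w(k+\delta qt)\,dt+O\big(\delta^2\bar Ue^{-k\eta^2/4}\big).$$

**Proof** Let $\tau$ be the first $j$ for which $s_j$ is not close. If $\tau<\infty$, Lemma 9(b) shows that the beliefs at $s_\tau$ give probability at least $1/2$ to the event $|x-\bar x_0|>\eta/2$. Hence
$$P(\tau<\infty)\le2P_{s_0}(|x-\bar x_0|>\eta/2)\le Ce^{-k\eta^2/4}.$$
Also $\tau\ge2$, because one impression moves the mean by $O(1/k)$.

Put $\lambda(p)=\delta p/(r+\delta p)\le\delta$. Iterating the equation for $U$ up to time $\tau$ gives
$$U(s_0)=E\sum_{j<\tau}\frac{(\theta+o(1))\,w(k+j)}{r+\delta p(s_j)}\prod_{i<j}\lambda(p(s_i))+O\big(\delta^2\bar U\,P(\tau<\infty)\big).$$
Since $\lambda$ is increasing and $P(\tau=\infty)\to1$, it suffices to show that, whenever $|q'/q-1|\le\epsilon\to0$,
$$\sum_{j\ge0}\frac{w(k+j)\lambda(q')^j}{r+\delta q'}\sim\int_0^\infty e^{-rt}w(k+\delta qt)\,dt.$$

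Let $\xi$ be a standard exponential variable. The two sides equal $r^{-1}Ew(k+X')$ and $r^{-1}Ew(k+X)$, where $X'=\lfloor\xi/\log(1/\lambda(q'))\rfloor$ and $X=\delta q\xi/r$. The inequalities $z\le1/\log(1+1/z)\le z+1$ give
$$1-\epsilon-\frac1k\le\frac{k+X'}{k+X}\le1+\epsilon+\frac\xi k.$$
Therefore
$$(1+\epsilon+\xi/k)^{-4}\le\frac{w(k+X')}{w(k+X)}\le(1-\epsilon-1/k)^{-4}.$$
The required upper bound is immediate. For the lower bound, both $w(k+X)$ and $(1+\epsilon+\xi/k)^{-4}$ decrease in $\xi$, so the mean of their product is at least the product of their means. ∎

**Proof of Theorem 3:** Put $U=rW-G(\bar x)$, which lies in $[0,1]$ by Lemma 2, and put $J=D[G(\bar x)]$. At a close state, $U=G(z^*)-G(\bar x)=pb^*$ for some $p\in[F(\bar x),F(z^*)]$. Since $rb^*=\delta D(rW)=\delta(J+DU)$, we have
$$rU=\delta pJ+\delta p\,DU.$$
Lemma 2 also gives $0\le b^*\le E_s|x-\bar x|/F(\bar x)$, which tends to zero uniformly. So $p=(1+o(1))q$.

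If the posterior variance is $\sigma^2$, a click raises $\bar x$ by $\sigma^2/\bar x$ and a non-click lowers it by $\sigma^2/(1-\bar x)$. The change has mean zero and variance $\sigma^4/(\bar x(1-\bar x))$. By Lemma 9(a) and Taylor's theorem, $J(s_j)=(1+o(1))c/(k+j)^2$ uniformly over close states, with $c$ as in (3).

Apply Lemma 10 with $\theta=1$, $w(t)=\delta qc/t^2$ and $\eta=k^{-1/4}$. By (3), $U(s_0)=(1+o(1))q\hat b+O(\delta^2e^{-\sqrt k/4})$. Since $\hat b\ge\delta/(Ck^2)$, the last term is negligible. Dividing by $p$ proves the result. ∎

For Theorems 4 and 6 we first modify $H$ away from $K$. Fix $\eta>0$ and $q_0\in(0,1]$ such that $H$ is smooth, with all $\partial_{b_i}H\ge q_0$, near the set where $\mathrm{dist}(x,K)\le4\eta$ and $|b|\le2\eta$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one within $3\eta$ of $K$ and to zero beyond $4\eta$. Put
$$\tilde H(x,b)=\chi(x)H(x,b)+(1-\chi(x))\sum_ib_i.$$
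For $|b|\le2\eta$ this function is smooth and $\partial_{b_i}\tilde H\ge q_0$. In the proofs of these two theorems, $q$, $c$, $M$, $\hat b$ and $\hat\Lambda$ are computed from $\tilde H$. This does not change them within $2\eta$ of $K$.

Call a state *inner* if $\mathrm{dist}(\bar x,K)\le2\eta$. These are the states at which the rules of Theorem 6 apply their bonuses. Let $\pi(s)=P_s(\mathrm{dist}(x,K)>\eta)$. By the tower property and Lemma 9(b), for $\kappa\ge\kappa_0$,
$$D\pi=0,\qquad \pi\ge\tfrac12\ \text{ if $s$ is not inner},\qquad \pi\le Ce^{-\kappa\eta^2}\ \text{ if }\bar x\in K.\tag{7}$$
If $K$ is the whole cube, then $\pi=0$.

Finally, define
$$T\phi(x,k)=\int_0^\infty e^{-rt}\phi(x,k+\delta q(x)t)\,dt.$$
This operator commutes with $\Delta$ and $\nabla_k$, and integration by parts gives $rT\phi=\phi+\delta q\cdot\nabla_kT\phi$.

**Lemma 11** *Let $a\ge0$ and $d\ge a+2$.*

*(a) $T$ maps $S^{a,d}$ into $S^{a+1,d}$.*

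*(b) There is a function $Z(k)$, decreasing in each coordinate, with $0\le Z\le nL^{a+1}\kappa^{-d}$, such that $rZ-\delta p\cdot DZ\ge\frac{q_0}2L^a\kappa^{-d}$ whenever $\kappa\ge1$ and all $p_i\ge q_0$.*

**Proof** For $t\ge1$,
$$r+\frac{\delta q_0}{t+1}\ge q_0\,\frac{1+rt}{t+1}\ge\frac{q_0}2\cdot\frac{1+rt}{t}.\tag{8}$$

(a) Differentiate under the integral. At time $t$ the smallest count is at least $\kappa+\delta q_0t$. Each factor $\delta t$ produced by an $x$-derivative comes with an additional $k$-derivative, which compensates for it. Since $\kappa^2\cdot L^a\kappa^{-d-|\nu|}$ is nonincreasing in $\kappa$,
$$|\partial_x^\mu\partial_k^\nu T\phi|\le CL^a\kappa^{-d-|\nu|}\int_0^\infty\frac{e^{-rt}\,dt}{(1+\delta q_0t/\kappa)^2}.$$
By (2) and (8), the integral is at most $1/(r+\delta q_0/\kappa)\le2L/q_0$.

(b) Take $Z=\sum_i\zeta(k_i)$, where $\zeta(t)=(t/(1+rt))^{a+1}t^{-d}$. Since $t\zeta(t)$ is nonincreasing, $\zeta(t)-\zeta(t+1)\ge\zeta(t)/(t+1)$. Every coordinate contributes a nonnegative amount to $rZ-\delta p\cdot DZ$. By (8), a coordinate with $k_i=\kappa$ contributes at least the amount claimed. ∎

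**Proof of Theorem 4:** We construct an approximate solution of the Bellman equation and then compare it with $W$.

Write $H_0=\tilde H(\cdot,0)$. For $g\in S^1$, put
$$h[g]=\delta T\Delta g,\qquad U[g]=B(H_0/r+Tg).$$
By Lemma 11(a), if $g\in S^d$ with $d\ge1$, then $h[g]$ and $\delta\nabla_kTg$ lie in $\delta S^{1,d+1}\subset S^d$. Their difference lies in $\delta S^{1,d+2}\subset S^{d+1}$. For each $\delta$ the function $U[g]$ is bounded, and by (5),
$$\delta DU[g]=Bh[g],\qquad rU[g]=B(H_0+g+\delta q\cdot\nabla_kTg).$$
Define
$$R[g]=\tilde H(\tilde Bx,\tilde Bh[g])-\tilde B(H_0+g+\delta q\cdot\nabla_kTg).$$
Every argument of $\tilde B$ here lies in $S^0$, so Lemma 9 gives
$$\tilde H(\bar x,\delta DU[g])-rU[g]=R[g](m,k)+O(\kappa^{-N-2}).\tag{9}$$

We claim that if $g\in S^1$ and $\phi\in S^d$ with $d\ge1$, then $R[g+\phi]=R[g]-\phi$ modulo $S^{d+1}$. The first term of $R$ changes by
$$\int_0^1\nabla_b\tilde H\big(\tilde Bx,\tilde Bh[g+t\phi]\big)\,dt\cdot\tilde Bh[\phi].$$
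The integral equals $q$ modulo $S^1$, so this change equals $q\cdot h[\phi]$ modulo $S^{d+1}$. The subtracted term changes by $\phi+\delta q\cdot\nabla_kT\phi$ modulo $S^{d+1}$. Since $h[\phi]-\delta\nabla_kT\phi\in S^{d+1}$, the claim follows.

Now define
$$g_1=-\sum_i\frac{c_i(x)}{k_i},\qquad g_{j+1}=g_j+R[g_j],\qquad b^{(j)}=Bh[g_j].\tag{10}$$
Apply (6) to $H_0$ and to the coordinates of $x$. The terms involving $\rho$ cancel, and we find that $R[0]=H_0(\tilde Bx)-\tilde BH_0$ equals $g_1$ modulo $S^2$. The claim then gives $R[g_1]\in S^2$ and, by induction, $R[g_j]\in S^{j+1}$.

Take $U=U[g_{N+1}]$, for which the left side of (9) is $O(\kappa^{-N-2})$. Take $Z$ from Lemma 11(b) with $(a,d)=(0,N+2)$, and put
$$U^\pm=U\pm(C_1Z+C_2\pi/r).$$
Once $C_1$ is chosen, $|\delta DU|$ and $|\delta DU^\pm|$ are at most $\eta$ for $\kappa\ge\kappa_0$. By (7), $|H(\bar x,b)-\tilde H(\bar x,b)|\le C\pi$ whenever $|b|\le\eta$. The mean value theorem for $\tilde H$ and Lemma 11(b) therefore give
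$$\pm\big(rU^\pm-H(\bar x,\delta DU^\pm)\big)\ge\Big(\frac{q_0C_1}2-C\Big)\kappa^{-N-2}+(C_2-C)\pi,$$
where $C$ does not depend on $C_1$ or $C_2$. Choose these two constants so that the right side is nonnegative. The comparison principle then yields $|W-U|\le C(L\kappa^{-N-2}+\pi/r)$.

The expectation of this bound does not increase after an impression. Hence $|b^*-b^{(N+1)}|=\delta|D(W-U)|$ is at most $2\delta$ times the bound. Also $b^{(N+1)}-b^{(N)}=Bh[R[g_N]]=O(\delta L\kappa^{-N-2})$. Thus, at every state with $\kappa\ge\kappa_0$,
$$|b^*-b^{(N)}|\le C\delta\big(L\kappa^{-N-2}+\pi/r\big).\tag{11}$$

Finally, $\hat b=\delta T\nabla_kg_1\in\delta S^{1,2}$ and $h[g_1]-\hat b\in\delta S^{1,3}$. By Lemma 9(c), $b^{(1)}=\hat b(\bar x,k)+O(\delta L\kappa^{-3})$. So (11) with $N=1$ also holds for $\hat b$. Both statements now follow from (7). ∎

**Proof of Theorem 5:** We use the notation of Lemma 10. Theorem 3 applies to every sequence of close states. Together with (3), it gives $b^*(s_j)=(1+o(1))\hat b(\bar x_0,k+j)$ uniformly over such states, and these bonuses tend to zero uniformly.

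Put $w(t)=\frac12f(\bar x_0)\hat b(\bar x_0,t)^2$. By (3), $w$ is decreasing and $t^4w(t)$ is increasing. Taylor's theorem gives, uniformly over close states,
$$\ell^0(s_j)=(1+o(1))\,w(k+j),\qquad \ell^{\hat b}(s_j)=o(1)\,w(k+j).$$
By (1), Lemma 10 applies to $\Lambda^0$ with $\theta=1$ and to $\Lambda^{\hat b}$ with $\theta=0$. After the substitution $t\mapsto kt/(\delta q)$, the integral in that lemma is the right side of (4). It is at least $\delta^2/(Ck^4)$.

It remains to choose $\eta\to0$ so that $k^4\bar Ue^{-k\eta^2/4}\to0$. We may always take $\bar U=C/r$, so this is possible when $\log(1/r)=o(k)$. If $\rho$ is constant and the elasticity is bounded, then Theorem 7, proved independently below, allows $\bar U=C$ for $\Lambda^0$. ∎

**Proof of Theorem 6:** Let $b$ be any of the three rules and let $p=p(\bar x,b)$. Suppose $V$ is bounded, $d\ge4$, and at all states with $\kappa\ge\kappa_0$,
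$$|rV-\delta p\cdot DV|\le C(\delta^2L^2\kappa^{-d}+\pi/r).\tag{12}$$
We claim that
$$|V|\le C(\delta^2L^3\kappa^{-d}+\pi/r^2).\tag{13}$$
To see this, compare $V$ with $\pm(C_1\delta^2Z+C_2\pi/r^2)$, where $Z$ comes from Lemma 11(b) with $a=2$. At inner states $p_i\ge q_0$, so that lemma applies. At other states $Z$ makes a nonnegative contribution, and $\pi\ge1/2$ allows the second term to dominate the right side of (12).

At states that are not inner, $\ell^b\le2|b^*|\le C/r\le C\pi/r$. At inner states $|b|\le\eta$, so the smoothness and Lipschitz property of $H$ give $\ell^b\le C\min(|b^*-b|,|b^*-b|^2)$. By (11),
$$\ell^{b^{(N)}}\le C(\delta^2L^2\kappa^{-2N-4}+\pi/r),$$
and the same bound with $N=1$ holds for $\ell^{\hat b}$. Equations (1), (13) and (7) prove the last two statements.

For the greedy rule, at inner states we have the identity
$$\ell^0=\big[H(\bar x,\hat b)-H(\bar x,0)-q\cdot\hat b\big]+\big(p(\bar x,\hat b)-q\big)\cdot(b^*-\hat b)+\ell^{\hat b}.$$
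Put $\phi=\frac12\hat b^\top M\hat b\in\delta^2S^{2,4}$. Since $|\hat b|\le C\delta L\kappa^{-2}\le C/\kappa$, Taylor's theorem and (11) give
$$\ell^0=\phi(\bar x,k)+O(\delta^2L^2\kappa^{-5}+\pi/r).$$
Next, $\hat\Lambda=T\phi\in\delta^2S^{3,4}$, so $\nabla_k\hat\Lambda\in\delta^2S^{2,4}$ and $(\Delta-\nabla_k)\hat\Lambda\in\delta^2S^{2,5}$. By (5) and Lemma 9(c),
$$\begin{aligned}rB\hat\Lambda-\delta q(\bar x)\cdot DB\hat\Lambda&=B(\phi+\delta q\cdot\nabla_k\hat\Lambda)-\delta q(\bar x)\cdot B\Delta\hat\Lambda\\&=\phi(\bar x,k)+O(\delta^2L^2\kappa^{-5}).\end{aligned}$$
Hence $V=\Lambda^0-B\hat\Lambda$ satisfies (12) with $d=5$ at inner states. It does so at other states too, because the left side of (12) is $O(1/r)$ there. The first statement follows from (13), (7) and Lemma 9(c). ∎

**Proof of Theorem 7:** Let $F_j$ be the value of $F(\bar x)$ at $s_j$. Iterating (1) gives
$$\Lambda^0=\sum_{j\ge0}E\left[\frac{\ell^0(s_j)}{r+\delta F_j}\prod_{i<j}\frac{\delta F_i}{r+\delta F_i}\right],\qquad \ell^0=\int_{\bar x}^{z^*}\big(F(y)-F(\bar x)\big)\,dy.$$
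By Lemma 2 and the inequality $r+\delta F_j\ge F_j$, the expression in brackets is at most $\psi(s_j)$ and tends to it as $\delta\to1$. Fatou's lemma proves the first statement.

Now consider a state with beliefs $\mathrm{Beta}(a,k-a)$ and mean $m=a/k$, and put $\mu=E_s(x/m)^{\gamma+1}$. Multiplying $x$ by an independent $\mathrm{Gamma}(k)$ variable gives a $\mathrm{Gamma}(a)$ variable. Jensen's inequality therefore gives
$$\log\mu\le\log\frac{\Gamma(a+\gamma+1)}{\Gamma(a+1)a^\gamma}=\int_0^\gamma\big[(\log\Gamma)'(a+1+z)-\log a\big]\,dz.$$
We use the standard bounds $(\log\Gamma)'(a+1)\le\log a+1/(2a)$, $(\log\Gamma)''\le1/a$ on $[a+1,\infty)$, and $(\log\Gamma)'(y)\le\log y$. They yield
$$\mu\le\min\left\{e^{\gamma(\gamma+1)/(2a)},\ \big(1+(\gamma+1)/a\big)^\gamma\right\}.\tag{14}$$

The elasticity bound gives $F(y)\le F(m)(y/m)^\gamma$ for $m\le y\le1$, and the reverse inequality for $y\le m$. So for all $y\in[0,1]$,
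$$\frac{G(y)-G(m)}{F(m)}\le\frac m{\gamma+1}\big((y/m)^{\gamma+1}-1\big).\tag{15}$$
Define $t\ge0$ by
$$\frac{E_sG(x)-G(m)}{F(m)}=\frac m{\gamma+1}\big(e^{(\gamma+1)t}-1\big).$$
Taking $y=z^\infty$ in (15) gives $z^\infty\ge me^t$. Hence
$$\psi\le m\int_0^t\big(e^{(\gamma+1)z}-e^z\big)\,dz\le\frac{m\gamma t^2}2\,e^{(\gamma+1)t}.\tag{16}$$
Taking expectations in (15) gives $e^{(\gamma+1)t}\le\mu$, so $t\le\gamma/(2a)$ by (14). Every reachable state has $a\ge\alpha$, and therefore
$$\psi\le\frac{m\gamma^3}{8a^2}\,e^{\gamma(\gamma+1)/(2\alpha)}.$$

Let $m_j$ and $a_j$ be the values of $m$ and $a$ at $s_j$. Then $E[m_j\mathbf 1\{a_j=\alpha+l\}]$ is the probability that impression $j+1$ produces click number $l+1$. These probabilities sum over $j$ to at most one. Thus
$$\sum_jE[m_j/a_j^2]\le\sum_{l\ge0}(\alpha+l)^{-2}\le(\alpha+1)/\alpha^2,$$
which proves the bound. ∎

**Proof of Theorem 8:** By Theorem 7, we must decide whether $\sum_jE\psi(s_j)$ converges. Each term is finite, so only large $j$ matter. Write $k=\alpha+\beta+j$, and let $a$ and $m=a/k$ refer to $s_j$. By the beta-binomial formula, the probability of $l$ clicks in $j$ impressions is within constant factors of $(l+1)^{\alpha-1}k^{-\alpha}$ for $l\le j/2$.

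First suppose $\limsup Q<\alpha'<\alpha$, and put $\gamma=\alpha'\log k/\log\log k$. For large $k$ we have $\gamma\ge1$, and since $m\ge\alpha/k$, we have $yf(y)/F(y)\le\gamma$ on $[m/2,1]$. Inequality (16) remains valid, because it uses the elasticity only on $[m,1]$. For $y<m/2$ we have $F(m)-F(y)\le2F(m)(1-(y/m)^\gamma)$. Consequently, for all $y\in[0,1]$,
$$G(y)-G(m)-F(m)(y-m)\le2F(m)\int_m^y\big((z/m)^\gamma-1\big)\,dz.$$
Taking expectations gives $e^{(\gamma+1)t}\le2\mu-1\le\mu^2$. So $t\le\gamma/a$ by (14), and (16) gives $\psi\le\gamma^3\mu/(ak)$.

By (14), $\mu\le e$ when $a\ge\gamma^2$, and $\mu\le k^{\alpha'+o(1)}$ always. The events $a<\gamma^2$ and $a<\sqrt k$ have probabilities at most $k^{-\alpha+o(1)}$ and $Ck^{-\alpha/2}$. Therefore
$$E\psi(s_j)\le\frac{C\gamma^3}k\left(k^{-1/2}+k^{-\alpha/2}+k^{\alpha'-\alpha+o(1)}\right),$$
which is summable.

Now suppose $\liminf Q>\alpha'>\alpha$, and put $\lambda=\log k/\log\log k$. With probability at least $k^{-\alpha}/C$ there are no clicks, and then $m=\alpha/k$. For large $k$ we have $yf(y)/F(y)\ge\alpha'\lambda$ on $[m,\lambda m]$. Thus
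$$F(2m)\ge2F(m),\qquad F(\lambda m)\ge(\lambda/2)^{\alpha'\lambda}F(2m)=k^{\alpha'+o(1)}F(2m).$$
The distribution $\mathrm{Beta}(\alpha,k-\alpha)$ gives the interval $[(\lambda+1)m,(\lambda+2)m]$ a probability of order $\lambda^{\alpha-1}e^{-\alpha\lambda}=k^{-o(1)}$. On that interval $G\ge mF(\lambda m)$. Hence $G(z^\infty)\ge k^{\alpha'-o(1)}mF(2m)$, whereas $G(2m)\le2mF(2m)$.

It follows that $z^\infty>2m$. Since $F(y)-F(m)\ge F(y)/2$ for $y\ge2m$,
$$\psi\ge\frac{G(z^\infty)-G(2m)}{2F(m)}\ge k^{\alpha'-1-o(1)}.$$
So $E\psi(s_j)\ge k^{\alpha'-\alpha-1-o(1)}$, and the series diverges. ∎

## References

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3):1329–1349, 2021.

M. Brezzi and T.L. Lai. Optimal learning and experimentation in bandit problems. *Journal of Economic Dynamics and Control*, 27(1):87–108, 2002.

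F. Chang and T.L. Lai. Optimal stopping and dynamic allocation. *Advances in Applied Probability*, 19(4):829–853, 1987.

W.H. Fleming. Stochastic control for small noise intensities. *SIAM Journal on Control*, 9(3):473–517, 1971.

A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 19(4):1603–1633, 2009.

P. Hummel and R.P. McAfee. Machine learning in an auction environment. *Journal of Machine Learning Research*, 17(197):1–37, 2016.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning*, 2002.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z.S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *Advances in Neural Information Processing Systems 31*, 2018.

S.M. Li, M. Mahdian, and R.P. McAfee. Value of learning in sponsored search auctions. In *Proceedings of the 6th International Workshop on Internet and Network Economics*, pages 294–305, 2010.

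O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. arXiv:1705.00048, 2017.

M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z.S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. *SIAM Journal on Computing*, 52(2):487–524, 2023.

J. Sarkar. One-armed bandit problems with covariates. *Annals of Statistics*, 19(4):1978–2002, 1991.

P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

M. Woodroofe. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 74:799–806, 1979.
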